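# What Can Convolutional Flows Learn? A Conservation Law on Periodic Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalizing flows for images and lattice fields are built from coupling layers with convolutional conditioners, but the universality theorems for coupling flows do not account for weight sharing. We determine what the convolutional architecture can approximate. At a periodic input its Jacobian splits into frequency blocks, and these blocks all have the same determinant. We prove that this is the only obstruction to approximating a translation-equivariant diffeomorphism together with its derivatives. It gives one conserved integral of the model density for each subgroup of translations, and these integrals determine exactly which densities can be approximated locally uniformly. Consequently, on nearest-neighbor lattice fields the largest importance weight of a flow with periodic masks is exponential in the volume, at any depth and width. The obstruction disappears in total variation, where we prove universality for every finite permutation group.

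## 1. Introduction

Coupling flows such as RealNVP (Dinh et al., 2017) and Glow (Kingma & Dhariwal, 2018) have exact likelihoods and explicit inverses. They serve as image models and as proposal distributions in lattice field theory (Albergo et al., 2019; 2021). In both applications their layers are typically convolutional.

Their use is supported by several universality theorems. Teshima et al. (2020) and Ishikawa et al. (2023) show that coupling flows approximate diffeomorphisms. Koehler et al. (2021) and Draxler et al. (2024) show that they approximate distributions.

These results let the network treat each coordinate separately, through dense linear layers or unrestricted conditioners. A convolutional flow must apply the same rule at every pixel. For ordinary networks this costs nothing on equivariant targets, because one can approximate a single output pixel and copy the result across the grid (Petersen & Voigtlaender, 2020). That construction does not preserve invertibility.

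The known results for invertible equivariant models concern other architectures. Bose et al. (2021) introduce equivariant coupling and residual flows, and prove universality for the residual ones after padding. Lin et al. (2022) prove $L^p$ universality for residual convolutional networks and their continuous-time limits. To our knowledge, it has remained open which maps and densities equivariant *coupling* flows can approximate.

### 1.1 Flat Structure in Convolutional Flows

We answer this question for every grid size and every number of channels $c\ge2$.

- An equivariant diffeomorphism is a $C^r$ limit of convolutional coupling flows, for any $r\ge1$, if and only if it is *flat*: at every periodic image, all frequency blocks of its Jacobian have the same determinant (Theorem 3.3). A linear blur already fails this test. One auxiliary channel removes the restriction.
- For each subgroup $H$ of translations, the integral of $q^{1/|H|}$ over the $H$-periodic images is the same for all model densities $q$. A density can be approximated locally uniformly if and only if none of its integrals exceeds that of the base (Theorem 4.2). One layer that rescales the spatial mean removes the restriction.
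- For every finite permutation group, equivariant coupling flows uniformly approximate all equivariant continuous flows, and they are universal in total variation (Theorem 5.1).
- On nearest-neighbor scalar fields, every coupling flow with masks of a fixed period has importance weights that are exponentially large in the volume (Corollary 6.1).

Our approximation proofs follow the scheme of Andersén & Lempert (1992) and Forstnerič & Rosay (1993) for holomorphic automorphisms, which reduces the problem to a Lie algebra of vector fields. Without symmetry, that algebra contains all polynomial fields. With weight sharing it is strictly smaller, and our main step is to compute it.

## 2. Preliminaries

We first fix notation for images and frequencies, and then define the flows and their densities.

### 2.1 Periodic Images and Frequencies

The pixel grid is $G=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_d}$, with $n=|G|$ pixels. An image is an element of $V=\mathbb R^{G\times c}$, where $c\ge2$. Translations act by $(T_gz)_x=z_{x+g}$, and a map is *equivariant* if it commutes with them.

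A frequency $\omega\in\hat G$ has character $e_\omega(x)=\exp(2\pi i\sum_j\omega_jx_j/n_j)$. We write $z_x=\sum_\omega e_\omega(x)\hat z_\omega$ with $\hat z_\omega\in\mathbb C^c$, so that $T_g$ multiplies $\hat z_\omega$ by $e_\omega(g)$.

For a subgroup $H\le G$, let $V^H\cong\mathbb R^{(G/H)\times c}$ be the space of $H$-periodic images. We integrate over $V^H$ with Lebesgue measure on the pixel values of one tile. The complexification of $V$ is the direct sum, over the characters $\chi$ of $H$, of the spaces
$$V_\chi=\{y:T_hy=\chi(h)y\ \text{ for all }h\in H\},$$
each of dimension $cn/|H|$.

If $F$ is equivariant and $z\in V^H$, the Jacobian $JF(z)$ commutes with every $T_h$, $h\in H$, and so preserves each $V_\chi$. We write $\det_\chi JF(z)$ and $\operatorname{tr}_\chi JF(z)$ for the determinant and trace of this block. When $H=G$ we index the blocks by $\omega$. At constant images, Wen & Jacot (2024) used this splitting, and the factorization of the block determinants across layers, to study the weights of deep CNNs.

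### 2.2 Flow Parameterization

A *coupling flow* is a finite composition of two kinds of layers.

- A **channel mixing** applies one matrix $A\in GL_c(\mathbb R)$ at every pixel.
- An **affine coupling** splits the channels into two nonempty groups $z=(u,v)$ and maps
$$(u,v)\mapsto\big(u,\;e^{s(u)}\odot v+b(u)\big),$$
where the conditioners $s$ and $b$ are smooth equivariant maps.

"Smooth" means $C^\infty$, and a diffeomorphism is a smooth diffeomorphism of $V$ onto itself. A $C^r$ limit is a limit, uniform on compact sets, of all derivatives of order at most $r$.

Restricting the conditioners to CNNs does not change which limits exist. An equivariant conditioner satisfies $b(u)_x=b(T_xu)_0$. Approximating $b(\cdot)_0$ in $C^r$ by a shallow network with a smooth non-polynomial activation (Pinkus, 1999, Theorem 4.1) therefore approximates $b$ by a CNN with circular padding.

**Remark 2.1.** Checkerboard masks and squeeze operations reduce the symmetry to translations by multiples of some period $k$. If each $k\times\dots\times k$ block is viewed as one pixel with more channels, these architectures become coupling flows in the above sense. All our obstructions apply to them.

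### 2.3 Model Density

The base $\gamma$ is a smooth, positive, translation-invariant probability density. It is *white* if its pixels are independent. A diffeomorphism $F$ defines the model density
$$F^*\gamma(z)=\gamma(F(z))\,|\det JF(z)|.$$

## 3. Approximation with Derivatives

### 3.1 Flatness

**Definition 3.1.** An equivariant diffeomorphism $F$ is *flat* if, for every subgroup $H$ and every $z\in V^H$, the determinant $\det_\chi JF(z)$ does not depend on $\chi$.

**Proposition 3.2.** Flat diffeomorphisms form a group, and this group contains all coupling flows.

*Proof.* Equivariant diffeomorphisms preserve $V^H$, so the group property follows from the chain rule. Identify $V_\chi$ with the values of its elements on one tile. A channel mixing then has block determinant $(\det A)^{n/|H|}$. For an affine coupling at $z\in V^H$, the image $s(u)$ is $H$-periodic. The block is triangular, and its determinant is the product of the entries of $e^{s(u)}$ over one tile. Neither value depends on $\chi$. ∎

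The same proof covers spline couplings and any other differentiable elementwise coupling.

### 3.2 Flatness Is the Only Obstruction

Flatness involves only first derivatives on a set of measure zero. One might expect further constraints on higher derivatives, but there are none.

**Theorem 3.3.** For an equivariant diffeomorphism $F$, the following are equivalent:

1. $F$ is flat.
2. $F$ is a $C^1$ limit of coupling flows.
3. $F$ is a $C^r$ limit of coupling flows for every $r$.

We outline the proof, which is given in Appendix B. Linear couplings act as an independent copy of $SL_c$ on each frequency. Under this action, additive couplings generate every equivariant polynomial vector field whose divergence vanishes along each frequency separately. Scalings add the same divergence at all frequencies.

Commutators can then move divergence from frequency $\beta$ to frequency $\beta+\alpha$, with a factor $\hat z_\alpha$. At a periodic image the available frequencies $\alpha$ lie in a proper subgroup, so divergence cannot move between its cosets. This is exactly the flatness condition.

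An extra channel can absorb the imbalance between frequencies.

**Corollary 3.4.** For every equivariant diffeomorphism $F$ on $c$ channels, there is a flat diffeomorphism $\tilde F$ on $c+1$ channels with $\tilde F(z,0)=(F(z),0)$. Hence coupling flows with one zero-padded channel approximate $F$ in every $C^r$.

## 4. Conserved Quantities in the Model Density

A density does not determine its transport map, so a constraint on maps need not constrain densities. Flatness does. For a continuous function $p\ge0$ on $V$, define
$$I_H(p)=\int_{V^H}p(z)^{1/|H|}\,dz .$$
For $H=\{0\}$ this is the total mass. A white base has $I_H(\gamma)=1$ for all $H$.

**Proposition 4.1.** If $F$ is flat, then on $V^H$
$$(F^*\gamma)^{1/|H|}=(F|_{V^H})^*\big(\gamma^{1/|H|}\big).\tag{1}$$
In particular, $I_H(F^*\gamma)=I_H(\gamma)$.

*Proof.* The map $F$ restricts to a diffeomorphism of $V^H$, whose Jacobian is the block of the trivial character. There are $|H|$ blocks with equal determinants, so $\det JF=(\det J(F|_{V^H}))^{|H|}$ on $V^H$. This gives (1), and a change of variables gives the second claim. ∎

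These integrals describe the closure of the model class completely.

**Theorem 4.2.** Suppose that $I_H(\gamma)<\infty$ for all $H$. A continuous invariant probability density $p$ is a locally uniform limit of densities $F^*\gamma$ of coupling flows if and only if
$$I_H(p)\le I_H(\gamma)\quad\text{for every subgroup }H.$$

Necessity follows from Fatou's lemma. For sufficiency (Appendix C), we fit the density on the spaces $V^H$ one at a time, starting from the constant images. Surplus mass is sent far away.

The theorem also shows how to repair the architecture. Let $\bar z$ be the constant image equal to the spatial mean of $z$, and let $M_\lambda z=z+(\lambda-1)\bar z$ for $\lambda>0$.

**Corollary 4.3.** With a white base, every continuous invariant probability density is a locally uniform limit of densities $(M_\lambda\circ F)^*\gamma$, where $F$ is a coupling flow.

Invertible spatial convolutions, such as the periodic convolutions of Hoogeboom et al. (2019), include $M_\lambda$. They thus supply something that no number of coupling layers can, and one scalar parameter is enough.

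**Remark 4.4.** The density of a coupling flow involves only the values of its conditioners, not their derivatives. Mollifying continuous conditioners therefore approximates the density locally uniformly. So Theorem 4.2, Corollary 4.3 and the inequality $I_H(F^*\gamma)\le I_H(\gamma)$ also hold with ReLU conditioners.

## 5. Weaker Norms and Other Symmetry Groups

Now let $G$ be any finite group permuting a finite set $X$ of sites, and let $V=\mathbb R^{X\times c}$ with $c\ge2$. Coupling flows are defined as before, with $G$-equivariant conditioners. This covers images with rotations and reflections, as well as permutation-equivariant flows on particle systems.

An *isotopy* is a smooth family of diffeomorphisms $\Phi_t$, $t\in[0,1]$, with $\Phi_0=\mathrm{id}$. The endpoints of equivariant isotopies are the maps modeled by equivariant continuous normalizing flows (Köhler et al., 2020).

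**Theorem 5.1.** For every finite permutation group:

1. The endpoint of any equivariant isotopy is a $C^0$ limit of coupling flows.
2. For any smooth positive invariant base, the densities of coupling flows are dense, in total variation, among all invariant probability densities.

Conversely, a coupling flow whose mixing matrices have positive determinant is itself the endpoint of an equivariant isotopy. These two model classes therefore have the same $C^0$ closure.

For translations, only finitely many signs remain of the flatness condition.

**Corollary 5.2.** A translation-equivariant diffeomorphism $F$ is a $C^0$ limit of coupling flows if and only if the real numbers $\det_\omega JF(0)$ with $2\omega=0$ all have the same sign. This always holds when $n$ is odd.

Both results are proved in Appendix D.

## 6. Examples

**Blurs and shifts.** Convolve every channel with a filter whose Fourier transform is positive and non-constant. This map is a $C^0$ limit of coupling flows but not a $C^1$ limit. Shifting a three-channel image of even width by one pixel has determinant $-1$ at the Nyquist frequency, so it is not even a $C^0$ limit.

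**Gaussian textures.** Let $p$ be a centered stationary Gaussian with positive definite spectral covariances $\Sigma(\omega)$. Whitening it and changing variables on $V^G$ gives
$$\log I_G(p)=\tfrac12\Big(\log\det\Sigma(0)-\tfrac1n\sum_\omega\log\det\Sigma(\omega)\Big).$$
This is positive whenever $\det\Sigma$ is non-constant and largest at frequency zero. Such a density cannot be approximated locally uniformly from a white base, even by nonlinear flows.

**Lattice fields.** Let $p_L=e^{-E_L}/Z_L$ be the scalar field on $\mathbb Z_L^d$ with energy
$$E_L(\varphi)=\sum_x\Big[U(\varphi_x)+\tfrac12\sum_{j=1}^d(\varphi_{x+\mathbf e_j}-\varphi_x)^2\Big],$$
where $U$ is continuous and $e^{-U}$ is integrable. This includes $\varphi^4$ theory.

**Corollary 6.1.** For every period $k\ge2$ there is $\kappa>0$ with the following property. Let $L\ge2k$ be a multiple of $k$, and let $q$ be the density of any coupling flow with $k$-periodic masks and a white base. Then
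$$\sup_\varphi \frac{p_L(\varphi)}{q(\varphi)}\ \ge\ e^{\kappa L^d},$$
and the independence Metropolis sampler with proposal $q$ has spectral gap at most $e^{-\kappa L^d}$.

The proof, in Appendix C, gives $\kappa=k^{-d}\log Z_k-(2k)^{-d}\log Z_{2k}$. For $U(\varphi)=\varphi^2/2$ and $d=k=2$, this is $\kappa\approx0.074$. On a $32\times32$ lattice, every checkerboard flow then has importance weights above $e^{75}$.

## 7. Limitations and Discussion

Our approximation theorems hold for a fixed grid and give no bound on depth or width. They say nothing about training.

The obstructions concern worst-case errors near periodic images. By Theorem 5.1 they do not prevent a good fit in total variation. In particular, Corollary 6.1 bounds the spectral gap of a sampler and not its average acceptance rate.

We assume circular padding. This is natural for lattice fields, but image models often use zero padding, which breaks exact equivariance. For groups other than translations, we have not determined the $C^r$ closure when $r\ge1$.

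## 8. Conclusion

At a periodic input, a convolutional coupling flow changes volume by the same factor in every frequency block. This condition characterizes the maps it can approximate with derivatives, and the resulting conserved integrals characterize the densities it can approximate locally uniformly. An auxiliary channel removes the first restriction, and a rescaling of the mean removes the second.

## Appendix A. From Vector Fields to Flows

This appendix records two standard tools, in the general setting of Section 5.

Choose any basis of the channel space, and let $u$ and $v$ be its first two channels. A *coupling field* moves $v$ with velocity $s(u)\odot v+b(u)$ and fixes the other channels, where $s$ and $b$ are smooth and equivariant. Its flow at time $t$ is
$$v\mapsto e^{ts(u)}\odot v+b(u)\odot\int_0^te^{\tau s(u)}d\tau ,$$
which is a coupling flow. Let $\mathfrak L$ be the Lie algebra generated by the coupling fields. The *velocity* $w_t$ of an isotopy is defined by $\partial_t\Phi_t=w_t\circ\Phi_t$.

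**Lemma A.1.** Let $r\ge0$. If each $w_t$ is a $C^r$ limit of elements of $\mathfrak L$, then $\Phi_1$ is a $C^r$ limit of coupling flows.

*Proof.* Call a smooth field $\xi$ *attainable* if, for every $t\in\mathbb R$, its local flow $e^{t\xi}$ is a $C^r$ limit of coupling flows on compact subsets of its domain. Coupling fields are attainable, and so are scalar multiples of attainable fields.

For $t\ge0$, the product formulas
$$\big(e^{t\xi/N}e^{t\eta/N}\big)^N\to e^{t(\xi+\eta)},\qquad \big(e^{-\tau\eta}e^{-\tau\xi}e^{\tau\eta}e^{\tau\xi}\big)^N\to e^{t[\xi,\eta]}\quad(\tau=\sqrt{t/N})$$
hold uniformly on compact subsets of the domain of the limit (Abraham et al., 1988, Chapter 4). Prolongation to $r$-jets preserves sums and brackets, so they also hold in $C^r$. Thus every element of $\mathfrak L$ is attainable.

Fix a compact set $K$ and a compact neighborhood $K'$ of $\bigcup_t\Phi_t(K)$. Approximate $t\mapsto w_t$ in $C^r(K')$, uniformly in $t$, by a piecewise constant path in $\mathfrak L$. Apply Grönwall's inequality to the prolonged equations, using the Lipschitz constant of the prolongation of $w_t$. It shows that the flow of this path exists on $K$ and is $C^r$-close to $\Phi_1$ there. That flow is a finite composition of flows of attainable fields. ∎

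**Lemma A.2 (after Moser, 1965).** Let $S$ be a connected open subset of a Euclidean space, invariant under a finite orthogonal group. Let $\mu$ and $\nu$ be smooth positive invariant functions such that $\mu-\nu$ has compact support in $S$ and integral zero. Then there is an equivariant isotopy $\Psi_t$, with velocity supported in a fixed compact subset of $S$, such that $\Psi_1^*\nu=\mu$.

*Proof.* Since $S$ is connected, integration is an isomorphism on its top compactly supported de Rham cohomology. Hence $\mu-\nu=\operatorname{div}\eta$ for a field $\eta$ with compact support in $S$. Average $\eta$ over the group.

Put $\rho_t=(1-t)\mu+t\nu$, and let $\Psi_t$ have velocity $\eta/\rho_t$. Then $\partial_t\rho_t+\operatorname{div}\eta=0$, so $\Psi_t^*\rho_t$ is constant in $t$. ∎

## Appendix B. Flat Vector Fields

Here $G$ is the translation group. For a smooth equivariant field $w$ and $h\in G$, put
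$$\delta_hw(z)=\operatorname{tr}\big(T_hJw(z)\big).$$
This function is $G$-invariant because $G$ is abelian. Call $w$ *flat* if $\delta_hw(z)=0$ whenever $h\neq0$ and $T_hz=z$.

**Lemma B.1.** An equivariant isotopy consists of flat maps if and only if its velocity is flat at all times.

*Proof.* For $z\in V^H$ and $h\in H$, we have $\delta_hw(z)=\sum_\chi\chi(h)\operatorname{tr}_\chi Jw(z)$. By Fourier inversion on $H$, the field $w$ is flat exactly when $\operatorname{tr}_\chi Jw(z)$ is independent of $\chi$ for all $H$ and all $z\in V^H$. The claim now follows from Liouville's formula
$$\partial_t\det{}_\chi J\Phi_t(z)=\operatorname{tr}_\chi Jw_t(\Phi_t(z))\cdot\det{}_\chi J\Phi_t(z),$$
together with $\Phi_0=\mathrm{id}$ and $\Phi_t(V^H)=V^H$. ∎

Let $\pi_h$ be the orthogonal projection onto the images fixed by $T_h$, which is the average of the powers of $T_h$. Define
$$\mathcal Pw(z)=w(z)-\frac1{cn}\sum_{h\ne0}\delta_hw(\pi_hz)\,(T_{-h}z-z).\tag{2}$$

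**Lemma B.2.** The field $\mathcal Pw$ is flat. Moreover, every flat field is a $C^r$ limit of flat polynomial fields, for every $r$.

*Proof.* The field $\mathcal Pw$ is equivariant. Put $Q_h=(T_{-h}-I)/(cn)$. For a smooth function $f$ and $g\ne0$, the value of $\delta_g$ on the field $z\mapsto f(\pi_hz)Q_hz$ is
$$f(\pi_hz)\operatorname{tr}(T_gQ_h)+\nabla f(\pi_hz)^\top\pi_hT_gQ_hz .$$
The second term vanishes because $\pi_hT_gQ_h=T_g\pi_hQ_h=0$. The trace equals $1$ if $g=h$ and $0$ otherwise. Therefore
$$\delta_g\mathcal Pw(z)=\delta_gw(z)-\delta_gw(\pi_gz),$$
which is zero when $T_gz=z$.

If $w$ is flat, then $\mathcal Pw=w$. Approximate $w$ in $C^{r+1}$ by polynomial fields, and average them over $G$ to make them equivariant. Their images under $\mathcal P$ are flat polynomial fields that converge to $w$ in $C^r$. ∎

**Lemma B.3.** Every flat polynomial field lies in $\mathfrak L$.

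*Proof.* Let $\mathfrak M$ be the complexification of the Lie algebra generated by the polynomial coupling fields. It suffices to show that a flat polynomial field $w$ lies in $\mathfrak M$.

After complexification, the vectors $\hat z_\omega\in V_\omega\cong\mathbb C^c$ are independent coordinates. Write $u_\omega$ and $v_\omega$ for their first two entries. For $m\in\mathbb N^{\hat G}$, let $P_m$ be the space of polynomials that are homogeneous of degree $m_\omega$ in each $\hat z_\omega$. Put
$$[m]=\sum_\omega m_\omega\,\omega\in\hat G,\qquad u^m=\prod_\omega u_\omega^{m_\omega}.$$
The equivariant polynomial fields form the space $\bigoplus_mP_m\otimes V_{[m]}$. Define the partial divergences
$$\operatorname{div}_\omega w=\sum_{j=1}^c\frac{\partial\hat w_{\omega,j}}{\partial\hat z_{\omega,j}},\qquad Dw=(\operatorname{div}_\omega w)_{\omega\in\hat G}.$$
Then $\delta_hw=\sum_\omega e_\omega(h)\operatorname{div}_\omega w$.

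*Step 1: equivariant fields in $\ker D$ lie in $\mathfrak M$.* The linear fields $\hat z_{\omega,i}\,\partial/\partial\hat z_{\omega,j}$ with $i\ne j$ are complexified coupling fields. They generate $\mathfrak s=\bigoplus_\omega\mathfrak{sl}(V_\omega)$. So $\mathfrak M$ is an $\mathfrak s$-module, and $D$ commutes with the action of $\mathfrak s$. Each $P_m=\bigotimes_\omega\operatorname{Sym}^{m_\omega}V_\omega^*$ is an irreducible $\mathfrak s$-module.

Let $\beta=[m]$. By Pieri's rule, $\operatorname{Sym}^kV_\beta^*\otimes V_\beta$ has two irreducible summands when $k\ge1$, and the divergence maps it onto $\operatorname{Sym}^{k-1}V_\beta^*$. The kernel is therefore irreducible, as it also is when $k=0$. Hence the kernel of $\operatorname{div}_\beta$ on $P_m\otimes V_\beta$ is an irreducible $\mathfrak s$-module. It contains the complexified coupling field $u^m\,\partial/\partial v_\beta$, so it is contained in $\mathfrak M$. The kernel of $D$ is the direct sum of these kernels.

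It remains to prove that $Dw\in D\mathfrak M$.

*Step 2: the meaning of flatness.* We have $Dw\in\bigoplus_{[m]=0}P_m\otimes\mathbb C^{\hat G}$. Fix $m$ with $[m]=0$. Let $\Lambda\le\hat G$ be generated by $\{\alpha:m_\alpha>0\}$, and let
$$\Lambda^\perp=\{h\in G:e_\alpha(h)=1\text{ for all }\alpha\in\Lambda\}.$$

Take $h\in\Lambda^\perp\setminus\{0\}$. By flatness, the polynomial $\delta_hw$ vanishes when we set $\hat z_\alpha=0$ for all $\alpha$ with $e_\alpha(h)\ne1$. This substitution either kills or preserves each multihomogeneous component, and it preserves the component of degree $m$. Hence the degree-$m$ component of $Dw$ lies in $P_m\otimes K$, where
$$K=\Big\{a\in\mathbb C^{\hat G}:\ \sum_\omega e_\omega(h)a_\omega=0\ \text{ for all }h\in\Lambda^\perp\setminus\{0\}\Big\}.$$

By Fourier inversion on $\hat G/\Lambda$, a vector lies in $K$ exactly when it has the same sum over every coset of $\Lambda$. Each coset is connected by steps $\alpha$ with $m_\alpha>0$. So $K$ is spanned by the all-ones vector $\mathbf 1$ and the differences of standard basis vectors $\mathbf e_\beta-\mathbf e_{\beta+\alpha}$, where $\alpha\ne0$ and $m_\alpha>0$.

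*Step 3: realizing $K$.* Since $P_m$ is irreducible, it suffices to show that $u^m\otimes a\in D\mathfrak M$ for each spanning vector $a$.

The field $u^m\sum_\omega v_\omega\,\partial/\partial v_\omega$ is a complexified coupling field, with the same scale at every pixel. Its image under $D$ is $u^m\otimes\mathbf 1$.

For $\alpha\neq0$ with $m_\alpha>0$, consider
$$\xi=u_\alpha v_\beta\frac{\partial}{\partial v_{\beta+\alpha}},\qquad \eta=\frac{u^m}{u_\alpha}\,v_{\beta+\alpha}\frac{\partial}{\partial v_\beta}.$$
Both are equivariant and lie in $\ker D$, so they belong to $\mathfrak M$ by Step 1. Their bracket is
$$[\xi,\eta]=u^m\Big(v_\beta\frac{\partial}{\partial v_\beta}-v_{\beta+\alpha}\frac{\partial}{\partial v_{\beta+\alpha}}\Big),$$
and $D[\xi,\eta]=u^m\otimes(\mathbf e_\beta-\mathbf e_{\beta+\alpha})$. ∎

**Proof of Theorem 3.3.** Clearly (3) implies (2). Block determinants converge under $C^1$ limits, so (2) implies (1) by Proposition 3.2.

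Now let $F$ be flat. The image $F(0)$ is constant, and adding a constant image is a coupling flow. So we may assume that $F(0)=0$. The blocks of the convolution $JF(0)$ share one determinant, which is real because the block at $\omega=0$ is real. After a channel mixing, this determinant is $1$.

Real convolutions with all block determinants equal to $1$ form a product of groups. There is one factor $SL_c(\mathbb R)$ for each $\omega=-\omega$, and one factor $SL_c(\mathbb C)$ for each remaining pair $\{\omega,-\omega\}$. Each factor is generated by elementary matrices. An elementary matrix adds a convolution of one channel to another, which is a coupling flow. So $JF(0)$ is a coupling flow, and we may assume that $JF(0)=I$.

Put $\Phi_t(z)=F(tz)/t=\int_0^1JF(\tau tz)z\,d\tau$. This is an isotopy from the identity to $F$. Each $\Phi_t$ is flat, because $J\Phi_t(z)=JF(tz)$ and each $V^H$ is a linear subspace. By Lemma B.1 the velocity is flat. By Lemmas B.2 and B.3 it is a $C^r$ limit of elements of $\mathfrak L$. Lemma A.1 gives (3). ∎

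**Proof of Corollary 3.4.** The same rescaling writes $F=F(0)+A\circ\Phi_1$, where $A=JF(0)$ and $\Phi_t$ is an equivariant isotopy with velocity $w_t$. Let the extra channel $y\in\mathbb R^G$ evolve by
$$\dot y=-\frac1n\sum_{h\ne0}\delta_hw_t(z)\,T_{-h}y .$$
This equation is linear in $y$. So the joint field generates an equivariant isotopy that preserves $\{y=0\}$. For $h\neq0$, the value of $\delta_h$ on the joint field is $\delta_hw_t-\delta_hw_t=0$, so this isotopy is flat.

Extend $A$ by multiplying $\hat y_\omega$ by $1/\det_\omega A$. All block determinants then equal $1$, so the extension is a coupling flow. Compose it with the endpoint of the isotopy and add $(F(0),0)$. ∎

## Appendix C. Proofs for Densities

**Proof of Theorem 4.2.** Necessity follows from Proposition 4.1 and Fatou's lemma on $V^H$.

For sufficiency, fix $\varepsilon>0$ and a closed ball $B$ centered at $0$. There is a smooth positive invariant function $p'$ with $|p'-p|<\varepsilon$ on $B$ and $I_H(p')<I_H(\gamma)$ for all $H$. To obtain it, multiply $p$ by a radial cutoff and by a constant slightly below $1$, mollify radially, and add a small multiple of $\gamma$.

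List the subgroups as $H_1=G,\dots,H_N=\{0\}$ in order of non-increasing size. Put $Y_0=\emptyset$ and $Y_j=V^{H_1}\cup\dots\cup V^{H_j}$. Starting from $F_0=\mathrm{id}$, we construct flat diffeomorphisms $F_j$ whose densities $q_j=F_j^*\gamma$ satisfy
$$|q_j-p'|<\varepsilon\quad\text{on }B\cap Y_j.\tag{3}$$

Let $H=H_j$ and $S=V^H\setminus Y_{j-1}$. For $i<j$, the group $H+H_i$ strictly contains $H$. So $V^H\cap V^{H_i}=V^{H+H_i}$ has codimension at least $c\ge2$ in $V^H$. Hence $S$ is connected, $G$-invariant and of full measure in $V^H$.

*Fitting on $V^H$.* On $V^H$, put $\nu=q_{j-1}^{1/|H|}$ and $\mu_0=(p')^{1/|H|}$. Proposition 4.1 gives $\int\nu>\int\mu_0$. The set
$$C=\{z\in B\cap V^H:|q_{j-1}(z)-p'(z)|\ge\varepsilon\}$$
is a compact subset of $S$.

Choose a smooth invariant function $\phi:V^H\to[0,1]$ with compact support in $S$, equal to $1$ on $C$, and with $\int\phi\nu>\int\mu_0$. Choose a smooth invariant function $\theta\ge0$ with compact support in $S\setminus B$ and $\int\theta=\int\phi(\nu-\mu_0)$. Set
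$$\mu=(1-\phi)\nu+\phi\mu_0+\theta .$$
On $B\cap V^H$, the function $\mu$ lies between $\nu$ and $\mu_0$, and it equals $\mu_0$ on $C$. So $|\mu^{|H|}-p'|<\varepsilon$ on $B\cap V^H$. Lemma A.2 gives an equivariant isotopy $\Psi_t$ of $V^H$ with $\Psi_1^*\nu=\mu$. Let $\zeta_t$ be its velocity.

*Extending to a flat map.* Let $\pi_H$ be the orthogonal projection onto $V^H$, and put
$$w_t(z)=\psi(z-\pi_Hz)\,\zeta_t(\pi_Hz).$$
Here $\psi$ is a radial bump with $\psi(0)=1$, narrow enough that all $w_t$ are supported in one compact set disjoint from $Y_{j-1}$. The flat field $\mathcal Pw_t$ of (2) has three properties.

- It grows at most linearly, so it generates an isotopy $\Phi_t$. This isotopy is flat by Lemma B.1.
- It vanishes near $Y_{j-1}$, because every $\pi_h$ maps $Y_{j-1}$ into itself.
- It equals $\zeta_t$ on $V^H$. Indeed, let $z\in V^H$. If $h\in H$, then $T_{-h}z-z=0$. If $h\notin H$, then $\pi_hz\in V^{H+\langle h\rangle}\subset Y_{j-1}$, so $\delta_hw_t(\pi_hz)=0$.

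Put $F_j=F_{j-1}\circ\Phi_1$. Then $q_j=q_{j-1}$ on $Y_{j-1}$. By (1), applied to the base $q_{j-1}$, we have $q_j^{1/|H|}=\mu$ on $V^H$. This proves (3).

Since $Y_N=V$, we obtain $|F_N^*\gamma-p|<2\varepsilon$ on $B$. By Theorem 3.3, coupling flows approximate $F_N$ in $C^1$, and hence approximate its density uniformly on $B$. ∎

**Proof of Corollary 4.3.** After truncating and renormalizing, we may assume that $p$ has compact support, so that every $I_H(p)$ is finite. The map $M_\lambda$ has determinant $\lambda^c$ on $V$ and on each $V^H$. Hence
$$I_H(M_\lambda^*\gamma)=\lambda^{-c(1-1/|H|)} .$$
This equals $1$ for $H=\{0\}$, and otherwise tends to infinity as $\lambda\to0$. Apply Theorem 4.2 to the base $M_\lambda^*\gamma$ with $\lambda$ small. ∎

**Proof of Corollary 6.1.** Use Remark 2.1, so that $G$ consists of the $n=(L/k)^d$ translations by multiples of $k$. A $k$-periodic field has energy $E_L=nE_k$, and therefore $I_G(p_L)=Z_k/Z_L^{1/n}$. If $p_L\le Mq$, then $I_G(p_L)\le M^{1/n}I_G(q)\le M^{1/n}$. Writing $f_L=L^{-d}\log Z_L$, we get
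$$\sup p_L/q\ \ge\ Z_k^n/Z_L=\exp\big(L^d(f_k-f_L)\big).$$

It remains to see that $f_L$ is strictly decreasing for $L\ge2$. Consider a rectangular torus with sides $L_1,\dots,L_d\ge2$, and fix all sides but the first. Let $W$ be the energy within one slice, and define
$$\mathcal K(a,a')=\exp\big(-\tfrac12W(a)-\tfrac12|a-a'|^2-\tfrac12W(a')\big).$$
This kernel is Hilbert–Schmidt because $e^{-W}$ is integrable. It is strictly positive definite because the Gaussian has a positive Fourier transform. So it has infinitely many positive eigenvalues $\lambda_i$, and the partition function is $\sum_i\lambda_i^{L_1}$.

The norm $(\sum_i\lambda_i^{L_1})^{1/L_1}$ strictly decreases in $L_1$. Applying this to each side in turn gives $f_L\le f_{2k}<f_k$. So we can take $\kappa=f_k-f_{2k}$.

The bound on the sampler is standard (cf. Mengersen & Tweedie, 1996). From a state $\varphi$, it moves with probability at most $q(\varphi)/p_L(\varphi)$. For $M<\sup p_L/q$, continuity gives arbitrarily small balls $O$ on which $p_L/q>M$. The indicator of $O$ has Dirichlet form at most $p_L(O)/M$ and variance $p_L(O)(1-p_L(O))$. Shrinking $O$ shows that the spectral gap is at most $1/M$. ∎

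## Appendix D. General Permutation Groups

We work in the setting of Section 5, and may assume that the action is faithful. Let $V^H$ be the fixed space of a subgroup $H$. Equivariant fields are tangent to $V^H$, so restriction to $V^H$ preserves brackets.

**Lemma D.1.** Let $z_0$ have stabilizer $H$. There are open balls $O'\subset O$ centered at $z_0$, with $gO\cap O=\emptyset$ for $g\notin H$, that have the following property. Every smooth field on $V^H$ with compact support in $O'$ is a limit, uniformly on $O\cap V^H$ with all derivatives, of restrictions of elements of $\mathfrak L$ supported in $GO$.

*Proof.* For a functional $\ell$ on $\mathbb R^c$, let $\ell z\in\mathbb R^X$ be the result of applying it at each site. Call $\ell$ *good* if $\ell z_0$ has stabilizer exactly $H$. All functionals outside a finite union of proper subspaces are good.

For good $\ell$, any $H$-equivariant conditioner $b$ agrees near $\ell z_0$ with the $G$-equivariant conditioner
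$$u\mapsto\sum_{gH\in G/H}g\,(\phi b)(g^{-1}u).\tag{4}$$
Here $\phi$ is a narrow radial bump that equals $1$ near $\ell z_0$ and does not depend on $b$.

*Step 1: polynomial fields near $z_0$.* Choose a channel basis whose coordinate functionals are good. Use coordinates $z_{o,j}$ on $V^H$, where $o$ is an $H$-orbit in $X$ and $j$ is a channel.

Let $f$ be a polynomial in the orbit averages of channel $i$, and apply (4) to the conditioner $f\,\mathbf 1_o$. For a small enough ball $O$, the restrictions of $\mathfrak L$ to $\bar O\cap V^H$ then include
$$f\,\partial/\partial z_{o,j}\quad\text{and}\quad f\,z_{o,j}\,\partial/\partial z_{o,j}\qquad(j\ne i).$$
The linear fields of the first kind generate $\mathfrak{sl}(V^H)$. Steps 1 and 3 of Lemma B.3, applied with one pixel and $\dim V^H$ channels, now show that these restrictions include all polynomial fields.

*Step 2: a field with small support.* Choose $M=(c-1)|G|+1$ good functionals $\ell_1,\dots,\ell_M$, any $c$ of which are linearly independent. Choose nonzero vectors $a_i\in\ker\ell_i$ with $\ell_{i+1}(a_i)\ne0$ for $i<M$.

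Consider the coupling fields $\xi_i(z)=b_i(\ell_iz)\otimes a_i$. By (4), we can take $b_i$ supported within distance $\varepsilon$ of $G\ell_iz_0$, with $b_1=\mathbf 1$ near $\ell_1z_0$, and with $b_i(u)=u$ near $\ell_iz_0$ for $i\ge2$. Near $z_0$, the iterated bracket
$$\xi=[\cdots[[\xi_1,\xi_2],\xi_3],\dots,\xi_M]$$
equals the nonzero constant field $\big(\prod_{i<M}\ell_{i+1}(a_i)\big)\mathbf 1\otimes a_M$.

A point $z$ in the support of $\xi$ lies in the support of every $\xi_i$. So for each $i$ there is $g_i\in G$ with $|\ell_i(z-g_iz_0)|\le\varepsilon$. Some $g$ occurs for $c$ indices, which forces $|z-gz_0|\le C\varepsilon$ for a constant $C$ depending only on the functionals. For small $\varepsilon$, the field $\xi$ is therefore supported in $GO$. Let $O'\subset O$ be a ball around $z_0$ on which $\xi$ is constant.

*Step 3: all fields with small support.* We use an ideal argument in the style of Shanks & Pursell (1954). Let $\mathfrak I$ be the $C^\infty$ closure of the restrictions to $\bar O\cap V^H$ of elements of $\mathfrak L$ supported in $GO$. By Step 1, it is stable under brackets with polynomial fields, and hence with all smooth fields.

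Every polynomial field is the derivative of another polynomial field in the direction $\xi(z_0)$. Since $\xi\in\mathfrak I$, every polynomial field $\eta$ therefore agrees on $O'\cap V^H$ with an element of $\mathfrak I$. It follows that $[\eta,\zeta]\in\mathfrak I$ whenever $\zeta$ has compact support in $O'$. In linear coordinates $y_1,\dots,y_N$ on $V^H$,
$$(N+1)\zeta=\sum_j[\partial_j,\,y_j\zeta]-\Big[\sum_jy_j\partial_j,\ \zeta\Big],$$
so $\zeta\in\mathfrak I$. ∎

**Proof of Theorem 5.1.**

*Part 1.* By Lemma A.1, it suffices to approximate a smooth equivariant field $w$ by elements of $\mathfrak L$, uniformly on a closed ball $B$ centered at $0$.

Order the conjugacy classes of stabilizers by non-increasing size of the stabilizer. Let $Y_j$ be the set of points whose stabilizer belongs to one of the first $j$ classes. It is closed and invariant. We show by induction that $w$ can be approximated on $B\cap Y_j$, starting from $Y_0=\emptyset$.

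Suppose that $\xi\in\mathfrak L$ satisfies $|w-\xi|<\varepsilon$ on $B\cap Y_{j-1}$. The subset $C$ of $B\cap Y_j$ where $|w-\xi|\ge\varepsilon$ is compact and disjoint from $Y_{j-1}$. Cover it by finitely many sets $GO_i'$ from Lemma D.1, centered at points of $C$ with stabilizers $H_i$. Points of $O_i$ have stabilizers contained in $H_i$, so $O_i\cap Y_j=O_i\cap V^{H_i}$.

Choose smooth invariant functions $\phi_i\ge0$ with compact support in $GO'_i$, such that $\sum_i\phi_i\le1$ with equality on $C$. By Lemma D.1 and equivariance, each $\phi_i(w-\xi)$ can be approximated uniformly on $Y_j$ by elements of $\mathfrak L$. Adding these approximations to $\xi$ gives an error below $2\varepsilon$ on $B\cap Y_j$. This completes the induction.

*Part 2.* Let $S$ be the set of points with trivial stabilizer. Its complement is a finite union of subspaces of codimension at least $c\ge2$. So $S$ is connected and has full measure.

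Approximate the target in $L^1$ by a smooth invariant density $p'$ with compact support in $S$. Choose a smooth invariant function $\phi:V\to[0,1)$ with compact support in $S$, such that $a=\int\phi\gamma$ is close to $1$. Then $\mu=(1-\phi)\gamma+ap'$ is a positive density that is close to $p'$ in $L^1$.

Lemma A.2 gives an equivariant isotopy with $\Psi_1^*\gamma=\mu$, whose velocity has compact support in $S$. By an invariant partition of unity and Lemma D.1 with trivial $H$, this velocity is a $C^1$ limit of elements of $\mathfrak L$. Lemma A.1 gives coupling flows $F_i\to\Psi_1$ in $C^1$. Then $F_i^*\gamma\to\mu$ pointwise, and hence in $L^1$ by Scheffé's lemma. ∎

**Proof of Corollary 5.2.** Suppose that the signs agree. After adding a constant image and possibly negating one channel, we have $F(0)=0$ and all the signs are positive. Then $JF(0)$ lies in a product of groups $GL_c^+(\mathbb R)$ and $GL_c(\mathbb C)$, which is connected. Join the identity to $JF(0)$ inside this group, and then to $F$ through the maps $F(tz)/t$. Theorem 5.1 applies.

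Conversely, let $\omega\ne0$ satisfy $2\omega=0$, and put $H=\ker e_\omega$. The space $V^H$ consists of the frequencies $0$ and $\omega$. So the orientation of $F|_{V^H}$ is the sign of $\det_0JF(0)\cdot\det_\omega JF(0)$. By flatness, every coupling flow preserves the orientation of $V^H$. The Brouwer degree on a ball is stable under uniform convergence, so any diffeomorphism that is a $C^0$ limit of coupling flows preserves it too. ∎
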